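# Constant Regret and $\mathcal O(\sqrt{\log T})$ Fit in Online Optimization for Linear Multi-Agent Systems with Periodic Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider heterogeneous linear agents that minimize a time-varying convex cost online, subject to $q$ time-varying coupled convex constraints. Yu, Li, Li and Xie obtained constant regret and $\mathcal O(\sqrt T)$ fit for this problem, with no uniform bound on the communication rate. Under their assumptions and a bound on the subgradients, we design a controller with constant regret and $\mathcal O(\sqrt{\log T})$ fit. It does not depend on the horizon $T$, and it communicates over a spanning tree with any prescribed period. For $q=1$, a second controller makes both regret and fit constant. For $q\ge3$, every deterministic controller with the same communication period and constant regret has worst-case fit $\Omega(\sqrt{\log T})$, already for outputs of dimension $\mathcal O(\log\log T)$. The first controller therefore attains the optimal dimension-independent rate for $q\ge3$.

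## I. INTRODUCTION

In online convex optimization, decisions are made while the costs and constraints are still being revealed [3]. Performance is measured by regret, the excess cost over the best fixed feasible decision, and by fit, the accumulated constraint violation.

In continuous time, Paternain and Ribeiro [4] showed that a saddle-point controller has constant regret and $\mathcal O(\sqrt T)$ fit. A networked version appears in [5], and coupled constraints are treated in discrete time in [6]. The work closest to this paper is that of Yu, Li, Li and Xie [1]. They proved constant regret and $\mathcal O(\sqrt T)$ fit for heterogeneous linear agents with coupled constraints, under continuous and under event-triggered communication. The same rates were later obtained with output feedback and noise [2], and for online games [7].

For a single learner in discrete time, exponential potentials give $\mathcal O(\sqrt T)$ regret and $\mathcal O(\sqrt T\log T)$ violation [8], [9]. With exact predictions, constant regret is possible with violation $\mathcal O(\sqrt T)$ [10]. Under additional smoothness assumptions the violation can be reduced to $\mathcal O(\log T)$, even when slack cannot offset it [11]. These learners see the whole constraint before acting, whereas an agent in a network sees only its own summand.

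Limited communication is the real obstacle. Under continuous communication, the fit bound of [1] can be made constant by taking a gain of order $T$. The event-triggered scheme of [1] excludes Zeno behavior, but its guaranteed inter-event time can decay exponentially. This leaves the question of how small the fit can be when the agents communicate at a fixed rate.

This paper makes three contributions. The upper bounds assume compact output sets, bounded subgradients, an output that is feasible at all times, and the rank condition of [1]. They do not need Slater's condition or strong convexity.

- Compared with Theorems 1–4 of [1], the fit is reduced from $\mathcal O(\sqrt T)$ to $\mathcal O(\sqrt{\log T})$ while the regret stays constant (Theorem 1). Communication is periodic, the gains are bounded, and the output speed is $\mathcal O(\sqrt{\log T})$.
- For one coupled constraint, regret and fit are both constant under the same communication (Theorem 2). The multiplier may then grow polynomially.
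- For three or more constraints, no deterministic controller with constant regret improves on Theorem 1 by more than an absolute factor, for large $T$ and uniformly in the output dimension (Theorem 3 and Corollary 1). This holds even with unlimited inputs and message sizes.

Several ingredients have precedents. Acting on a prediction and correcting afterwards is the principle of optimistic learning [12]. Absorbing the prediction error by an implicit dual step is familiar from [13], and auxiliary anchor states in saddle flows from [14]. Exponential potentials for constraints come from [8], and exponentials of a squared norm are used in [15]. Our potential involves a running maximum in the manner of Azéma and Yor [16]. The lower bound uses orthogonal increments, as in [17].

Section II fixes notation and Section III states the problem. Section IV contains the controllers and the lower bound, and Section V concludes.

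## II. PRELIMINARIES

### A. Notations

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. Vectors are stacked by $col(\cdot)$ and compared componentwise. For a closed convex set $\mathcal S$, $P_{\mathcal S}$ is the projection onto $\mathcal S$ and $N_{\mathcal S}(x)$ is the normal cone at $x$. The projection onto the nonnegative orthant is written $[\cdot]_+$.

### B. Graph Theory

The agents are the nodes of an undirected graph $\mathcal G$. The distance between two nodes is the number of edges in a shortest path. The radius $\rho$ is the least integer such that some node is within distance $\rho$ of all the others. A connected graph has a rooted spanning tree of depth $\rho$, and it has two nodes at distance $\rho$.

## III. PROBLEM FORMULATION

There are $N\ge2$ agents with dynamics
$$\dot x_i=A_ix_i+B_iu_i,\qquad y_i=C_ix_i. \tag{1}$$
The output $y_i$ must remain in $\mathcal Y_i\subset\mathbb R^{p_i}$. At time $t$, agent $i$ has access to its cost $f_i(t,\cdot):\mathbb R^{p_i}\to\mathbb R$ and its constraint function $g_i(t,\cdot):\mathbb R^{p_i}\to\mathbb R^q$. Put $y=col(y_1,\dots,y_N)$, $\mathcal Y=\prod_i\mathcal Y_i$, and
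$$f(t,y)=\sum_{i=1}^Nf_i(t,y_i),\qquad g(t,y)=\sum_{i=1}^Ng_i(t,y_i).$$
Let $y^*$ minimize $\int_0^Tf(t,y)\,dt$ over
$$\mathcal Y^\dagger=\{y\in\mathcal Y:\ g(t,y)\le0\text{ for all }t\in[0,T]\}.$$
As in [1], the regret and the fit are
$$\mathcal R^T=\int_0^T\big(f(t,y(t))-f(t,y^*)\big)dt,\qquad \mathcal F^T=\Big\|\Big[\int_0^Tg(t,y(t))\,dt\Big]_+\Big\|.$$

**Assumption 1.** The graph $\mathcal G$ is connected. Neighbors exchange messages only at the instants $\tau,2\tau,\dots$, where $\tau>0$ is given. A message sent at an instant does not depend on messages received at that instant.

**Assumption 2.** Each $\mathcal Y_i$ is convex and compact, $y(0)\in\mathcal Y$, and $\mathcal Y$ has diameter at most $D>0$. The functions $f_i$ and the components of $g_i$ are integrable in $t$ and convex in $y_i$. There are $L,G>0$ such that, for all $t$ and all $y\in\mathcal Y$:

- every subgradient of $f(t,\cdot)$ at $y$ has norm at most $L$;
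- every matrix whose rows are subgradients at $y$ of the $q$ components of $g(t,\cdot)$ has norm at most $G$;
- $\|g(t,y)\|\le GD$.

**Assumption 3.** The set $\mathcal Y^\dagger$ is nonempty.

**Assumption 4.** $\operatorname{rank}(C_iB_i)=p_i$ for every $i$.

**Definition 1.** For a closed convex set $\mathcal S$ and $x\in\mathcal S$, let $\Pi_{\mathcal S}[x,v]$ be the projection of $v$ onto the tangent cone of $\mathcal S$ at $x$.

The vector $v-\Pi_{\mathcal S}[x,v]$ belongs to $N_{\mathcal S}(x)$ and is orthogonal to $\Pi_{\mathcal S}[x,v]$. Hence, as in [4], for every $x'\in\mathcal S$,
$$(x-x')^\top\Pi_{\mathcal S}[x,v]\le(x-x')^\top v,\qquad\|\Pi_{\mathcal S}[x,v]\|\le\|v\|. \tag{2}$$

By Assumption 4, there are matrices with $C_iB_iK_{\alpha_i}=C_iA_i$ and $C_iB_iK_{\beta_i}=I$. Following [1], we apply
$$u_i=-K_{\alpha_i}x_i+K_{\beta_i}v_i,\qquad\text{so that}\qquad\dot y_i=v_i. \tag{3}$$
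It remains to design $v_i$.

**Remark 1.** The subgradient bounds are not assumed in [1], although its journal version [2] assumes Lipschitz continuity. They hold whenever the functions are uniformly bounded on a fixed neighborhood of the output sets. For bounded $g$, the last condition in Assumption 2 is met by enlarging $G$. The controllers below use $L$, $G$, $D$ and a spanning tree of depth $\rho$, but not $T$.

## IV. MAIN RESULTS

### A. Periodic Communication

Divide time into rounds of length
$$h:=2\rho\tau.$$
In Sections IV-A to IV-C, we measure time in units of $h$, outputs in units of $D$, costs in units of $LD$, and constraints in units of $GD$. Then $h=D=L=G=1$. Regret, fit and velocity are converted back by multiplying by $LDh$, $GDh$ and $D/h$. The theorems are stated in the original units.

Round $k\ge0$ is the interval $[k,k+1)$, and $K=\lfloor T\rfloor$ rounds are completed by time $T$. For $k<K$, let
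$$R_k=\int_k^{k+1}\big(f(t,y(t))-f(t,y^*)\big)dt,\qquad\Delta_k=\int_k^{k+1}g(t,y(t))\,dt.$$
Assumption 2 gives $|R_k|\le1$ and $\|\Delta_k\|\le1$.

Only $\Delta_k$ is communicated. Each agent knows its own summand at time $k+1$. During the $\rho$ instants starting then, partial sums travel up the tree. During the next $\rho$ instants, the total travels down. All agents thus know $\Delta_k$ before time $k+2$, at a cost of $2(N-1)$ messages in $\mathbb R^q$ per round.

A *multiplier rule* specifies the following quantities for round $k$:

- a predicted vector $\hat\xi_k\in\mathbb R_+^{1+q}$, computed from $\Delta_0,\dots,\Delta_{k-2}$;
- a corrected vector $\xi_k\in\mathbb R_+^{1+q}$ and a weight $\sigma_k>0$, computed from $\Delta_0,\dots,\Delta_k$.

The first entry of each vector multiplies the cost, and the other entries multiply the constraints. Two rules are given in the next subsections.

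Let the rows of $J_i(t)\in\mathbb R^{(1+q)\times p_i}$ be subgradients at $y_i(t)$ of the components of $col(f_i(t,\cdot),g_i(t,\cdot))$. During round $k$, agent $i$ applies (3) with
$$v_i=\Pi_{\mathcal Y_i}\Big[y_i,\ -\frac{J_i(t)^\top\hat\xi_k+y_i-z_{i,k}}{\theta(t)}\Big],\qquad\theta(t)=\frac18+t-k. \tag{4a}$$
The anchors $z_{i,k}$ start from $z_{i,0}=z_{i,1}=y_i(0)$. Once $\Delta_k$ has arrived, agent $i$ computes
$$\ell_{i,k}=\Big(\int_k^{k+1}J_i(t)\,dt\Big)^{\!\top}(\xi_k-\hat\xi_k)+\frac18\big(y_i(k)-z_{i,k}\big)-\frac98\big(y_i(k+1)-z_{i,k}\big), \tag{4b}$$
$$z_{i,k+2}=P_{\mathcal Y_i}\Big(z_{i,k+1}-\frac{\sigma_k}{m_k}\ell_{i,k}\Big),\qquad m_k=50\max_{j\le k}\sigma_j. \tag{4c}$$

Solutions exist by a classical fact (see, e.g., [18]). Let $\mathcal S\subset\mathbb R^n$ be convex and compact. Let $F(t,x)$ be bounded, measurable in $t$ and upper semicontinuous in $x$, with nonempty convex compact values. Then $\dot x\in F(t,x)-N_{\mathcal S}(x)$ has an absolutely continuous solution in $\mathcal S$ from every initial point in $\mathcal S$.

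We apply this with $F$ the set of possible second arguments in (4a), and obtain $J_i(t)$ by measurable selection. Almost everywhere both $\dot y_i$ and $-\dot y_i$ are tangent to $\mathcal Y_i$. So $\dot y_i$ is orthogonal to the normal cone, and (4a) holds. All bounds below are valid for every such solution and selection.

Dropping the index $i$ denotes stacking, and $J=[J_1,\dots,J_N]$. For $\xi=col(w,\mu)$, Assumption 2 gives
$$\|J^\top\xi\|\le|w|+\|\mu\|\le\sqrt2\|\xi\|. \tag{5}$$
In round $k$, write
$$d(t)=y(t)-z_k,\quad d_k^-=y(k)-z_k,\quad d_k^+=y(k+1)-z_k,\quad\varepsilon_k=\|\xi_k-\hat\xi_k\|,$$
and define
$$S_k(\xi)=\int_k^{k+1}\big(J^\top(\xi-\hat\xi_k)-d-\theta\dot d\big)^\top(y-y^*)\,dt.$$
The first lemma concerns a single round.

**Lemma 1.** Under Assumptions 1–4 and controller (3)–(4), the following hold for $k<K$.

(a) $wR_k+\mu^\top\Delta_k\le S_k(\xi)$ for every $\xi=col(w,\mu)\ge0$.

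(b) $-3\le S_k(\hat\xi_k)\le1$ and $|S_k(\xi_k)-S_k(\hat\xi_k)|\le\sqrt2\,\varepsilon_k$.

(c) $S_k(\xi_k)\le\ell_k^\top(z_k-y^*)+\varepsilon_k^2+\frac1{16}\|d_k^-\|^2-\frac9{16}\|d_k^+\|^2$.

(d) If $\hat\xi_k=col(\hat w,\hat\mu)$ with $\hat w\le1$, then $\hat\mu^\top\Delta_k\le2$.

*Proof.* Since $\dot d=\dot y$, (2) and (4a) imply
$$(J^\top\hat\xi_k)^\top(y-y^*)\le-(d+\theta\dot d)^\top(y-y^*).$$
Hence $S_k(\xi)\ge\int_k^{k+1}\xi^\top J(y-y^*)\,dt$. Convexity, $\xi\ge0$ and $g(t,y^*)\le0$ now give (a).

Because $\dot\theta=1$,
$$d+\theta\dot d=\frac{\mathrm d}{\mathrm dt}(\theta d),\qquad(d+\theta\dot d)^\top d=\frac12\|d\|^2+\frac12\frac{\mathrm d}{\mathrm dt}\big(\theta\|d\|^2\big).$$
Put $c=z_k-y^*$, so that $y-y^*=d+c$. Integration yields
$$S_k(\hat\xi_k)=\Big(\frac18d_k^--\frac98d_k^+\Big)^{\!\top}c+\frac{\|d_k^-\|^2}{16}-\frac{9\|d_k^+\|^2}{16}-\frac12\int_k^{k+1}\|d\|^2dt. \tag{6}$$
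The vectors $c$, $d$ and $d_k^\pm$ have norm at most $1$, so (6) is at least $-3$. The two terms containing $d_k^+$ sum to at most $\frac9{16}\|c\|^2$, so (6) is at most $\frac18+\frac1{16}+\frac9{16}<1$. The second claim of (b) follows from (5).

Let $e=J^\top(\xi_k-\hat\xi_k)$. Then $S_k(\xi_k)$ equals (6) plus $\int_k^{k+1}e^\top(c+d)\,dt$. By (4b), the terms containing $c$ sum to $\ell_k^\top c$. Moreover,
$$e^\top d-\tfrac12\|d\|^2\le\tfrac12\|e\|^2\le\varepsilon_k^2.$$
This proves (c). Finally, (a) and the bound $S_k(\hat\xi_k)\le1$ give $\hat\mu^\top\Delta_k\le1-\hat wR_k\le2$, which is (d). ∎

The sawtooth $\theta$ makes the negative term in (c) large enough to pay for the positive term of the following round. As a result, only squared prediction errors accumulate.

**Lemma 2.** In the setting of Lemma 1, suppose that $K\ge1$ and $\sigma_k\le2\sigma_{k-1}$ for $1\le k<K$. Then
$$\sum_{k<K}\sigma_kS_k(\xi_k)\le25\max_{k<K}\sigma_k+\frac32\sum_{k<K}\sigma_k\varepsilon_k^2. \tag{7}$$

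*Proof.* Let $V_k=\frac12\|z_{k+1}-y^*\|^2$ and $b_k=\|z_{k+2}-z_{k+1}\|$. Set $b_{-1}=b_{-2}=0$ and $d_{-1}^+=0$. The projection in (4c) satisfies
$$\sigma_k\ell_k^\top(z_{k+2}-y^*)\le m_k(V_k-V_{k+1})-\frac{m_k}2b_k^2.$$
Young's inequality gives
$$\ell_k^\top(z_k-z_{k+2})\le\frac1{16}\|\ell_k\|^2+8(b_k^2+b_{k-1}^2).$$
By (4b) and (5),
$$\|\ell_k\|^2\le6\varepsilon_k^2+\frac3{64}\|d_k^-\|^2+\frac{243}{64}\|d_k^+\|^2.$$
Insert these three estimates into Lemma 1(c) and use $m_k\ge50\sigma_k$:
$$\sigma_kS_k(\xi_k)\le m_k(V_k-V_{k+1})+\sigma_k\Big(\frac32\varepsilon_k^2+\frac{\|d_k^-\|^2}{15}-\frac{3\|d_k^+\|^2}{10}+8b_{k-1}^2-17b_k^2\Big). \tag{8}$$
We have $d_0^-=0$, and $d_k^-=d_{k-1}^++z_{k-1}-z_k$ for $k\ge1$. Therefore
$$\|d_k^-\|^2\le2\|d_{k-1}^+\|^2+2b_{k-2}^2.$$
Substitute this into (8) and sum over $k<K$. The total coefficient of $\|d_k^+\|^2$ is at most $(\frac4{15}-\frac3{10})\sigma_k<0$. That of $b_k^2$ is at most $(-17+16+\frac8{15})\sigma_k<0$. Finally, $m_k$ is nondecreasing and $0\le V_k\le\frac12$, so
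$$\sum_{k<K}m_k(V_k-V_{k+1})\le\frac{m_{K-1}}2=25\max_{k<K}\sigma_k.\qquad∎$$

### B. Any Number of Coupled Constraints

The first rule integrates the constraint, and it reduces the weight of the cost when the multiplier is close to a large record value. Let $\mu_{-1}=\mu_0=0$ and, for $k\ge0$,
$$\mu_{k+1}=\Big[\mu_k+\frac{\Delta_k}{20}\Big]_+,\quad s_k=\|\mu_k\|^2,\quad M_k=\max_{0\le j\le k}s_j,\quad\omega_k=1+e^{(2s_k-M_k)/10}. \tag{9a}$$
With $\zeta_k=col(1/\omega_k,\mu_k)$ and $\zeta_{-1}=\zeta_0$, set
$$\hat\xi_k=\zeta_{k-1},\qquad\xi_k=\zeta_{k+1},\qquad\sigma_k=\omega_{k+1}. \tag{9b}$$

The analysis uses the energy function
$$W(s,M)=s+5e^{M/10}+5e^{(2s-M)/10}.$$
Write $W_k=W(s_k,M_k)$ and $E_k=\omega_{k+1}\|\zeta_{k+1}-\zeta_k\|^2$, with $E_{-1}=0$.

**Lemma 3.** Rule (9) satisfies
$$\omega_{k+1}\mu_{k+1}^\top\Delta_k\ge10(W_{k+1}-W_k)+10E_k.$$

*Proof.* In each coordinate, either $\mu_{k+1}$ vanishes or $\Delta_k=20(\mu_{k+1}-\mu_k)$. Thus
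$$\mu_{k+1}^\top\Delta_k=20\mu_{k+1}^\top(\mu_{k+1}-\mu_k)=10\big(s_{k+1}-s_k+\|\mu_{k+1}-\mu_k\|^2\big). \tag{10}$$

At $(s_{k+1},M_{k+1})$ we have $\partial_sW=\omega_{k+1}$. If $M_{k+1}\ne M_k$, then $s_{k+1}=M_{k+1}$, and $\partial_MW$ vanishes at this point. In all cases,
$$\omega_{k+1}(s_{k+1}-s_k)=\nabla W(s_{k+1},M_{k+1})^\top col(s_{k+1}-s_k,\ M_{k+1}-M_k).$$
Put $\chi=\omega_k-1$ and $\chi'=\omega_{k+1}-1$. Use convexity for the first two terms of $W$ and compute the contribution of the third exactly:
$$\omega_{k+1}(s_{k+1}-s_k)\ge W_{k+1}-W_k+5\Big(\chi-\chi'+\chi'\ln\frac{\chi'}\chi\Big). \tag{11}$$
Since $\ln(\chi'/\chi)\ge2(1-\sqrt{\chi/\chi'})$, the expression in parentheses is at least $(\sqrt{\chi'}-\sqrt\chi)^2$.

The Cauchy–Schwarz inequality gives $(\sqrt\chi+\sqrt{\chi'})^2\le(1+\chi)(1+\chi')$. Hence
$$\omega_{k+1}\Big(\frac1{\omega_{k+1}}-\frac1{\omega_k}\Big)^2=\frac{(\chi'-\chi)^2}{(1+\chi)^2(1+\chi')}\le(\sqrt{\chi'}-\sqrt\chi)^2. \tag{12}$$
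Multiplying (10) by $\omega_{k+1}$ and applying (11) and (12) proves the lemma. ∎

**Theorem 1.** Suppose that Assumptions 1–4 hold, and let $\Lambda_T=\ln\big(5+T/(25h)\big)$. For every $q\ge1$, $\tau>0$ and $T\ge0$, controller (3)–(4) with rule (9) satisfies
$$\mathcal R^T\le101\,LDh,\qquad\mathcal F^T\le GDh\big(2+64\sqrt{\Lambda_T}\big).$$
The fit bound remains valid if the integral is taken over any subinterval of $[0,T]$. Moreover, almost everywhere on $[0,T]$,
$$\|\dot y(t)\|\le\frac{8D}h\big(2+\sqrt{10\Lambda_T}\big).$$

*Proof.* We first verify the hypothesis of Lemma 2. Lemma 1(d) gives $\mu_{k-1}^\top\Delta_k\le2$ for $k<K$. Since $\|\mu_k-\mu_{k-1}\|\le\frac1{20}$,
$$s_{k+1}-s_k\le\frac{\mu_k^\top\Delta_k}{10}+\frac{\|\Delta_k\|^2}{400}\le\frac{2+1/20}{10}+\frac1{400}<1.$$
As $M_k$ is nondecreasing, $\omega_{k+1}\le e^{1/5}\omega_k\le2\omega_k$. This is the required hypothesis. It also gives
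$$\sigma_k\varepsilon_k^2=\omega_{k+1}\|\zeta_{k+1}-\zeta_{k-1}\|^2\le2E_k+4E_{k-1}.$$
In addition, $\sigma_k\le1+e^{M_K/10}$ for $k<K$.

Lemmas 1(a) and 3 imply
$$\sigma_kS_k(\xi_k)\ge R_k+10(W_{k+1}-W_k)+10E_k.$$
Summing and applying (7), we obtain
$$\sum_{k<K}R_k+10(W_K-W_0)+10\sum_{k<K}E_k\le25\big(1+e^{M_K/10}\big)+9\sum_{k<K}E_k.$$
Since $W_0=10$ and $W_K\ge5e^{M_K/10}$, it follows that
$$\sum_{k<K}R_k+25e^{M_K/10}\le125. \tag{13}$$
This also holds trivially for $K=0$.

By (13), $\sum_{k<K}R_k\le100$. The incomplete last round adds at most $1$, which proves the regret bound.

Since $\sum_{k<K}R_k\ge-K$, (13) also gives $M_K\le10\Lambda_T$. For $0\le k_1\le k_2\le K$, (9a) yields
$$\sum_{k=k_1}^{k_2-1}\Delta_k\le20(\mu_{k_2}-\mu_{k_1})\le20\mu_{k_2}.$$
The positive part of this sum therefore has norm at most $20\sqrt{10\Lambda_T}\le64\sqrt{\Lambda_T}$. Every subinterval of $[0,T]$ consists of consecutive complete rounds and at most two partial rounds. This proves the fit bound.

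Finally, (2), (4a) and (5) give $\|\dot y\|\le8(2+\|\mu_{k-1}\|)$ in round $k$, and the speed bound follows. ∎

**Remark 2.** In [1], the square of the fit is balanced against a regret that may be as low as order $-T$, which produces $\sqrt T$. In (13), the exponential of the squared multiplier norm is balanced against the same quantity. The gain $1/\theta$ never exceeds $8$. As in [1], the results concern the outputs, and boundedness of the states $x_i$ depends on the zero dynamics.

### C. A Single Coupled Constraint

For $q=1$ we use a multiplier of inverse-barrier type [19]. Let $a_{-1}=a_0=1$ and
$$a_{k+1}=\min\Big\{1,\ a_k-\frac{\Delta_k}{60},\ \frac76a_k\Big\}, \tag{14a}$$
$$\hat\xi_k=col(1,\,a_{k-1}^{-2}-1),\qquad\sigma_k=\frac{a_{k-1}^2}{a_{k+1}^2},\qquad\xi_k=\frac1{\sigma_k}col(1,\,a_{k+1}^{-2}-1). \tag{14b}$$
With this scaling,
$$\xi_k-\hat\xi_k=(\sigma_k^{-1}-1)\,col(1,-1). \tag{15}$$
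The prediction error thus depends only on the relative change of $a_k$, however large the multiplier is.

**Theorem 2.** Suppose that Assumptions 1–4 hold and $q=1$. For every $\tau>0$ and $T\ge0$, controller (3)–(4) with rule (14) is well defined on $[0,T]$ and satisfies
$$\mathcal R^T\le51\,LDh,\qquad\mathcal F^T\le62\,GDh.$$
The fit bound remains valid on every subinterval of $[0,T]$.

*Proof.* We first show by induction that $a_{k+1}\ge\frac67a_k>0$ for $k<K$. Suppose $a_k\ge\frac67a_{k-1}>0$, which is true for $k=0$. Lemma 1(d) gives $(a_{k-1}^{-2}-1)\Delta_k\le2$. Together with $\Delta_k\le1$ and $a_{k-1}\le1$, this implies
$$\Delta_k\le3a_{k-1}^2\le\tfrac72a_k.$$
All three entries in (14a) are then at least $\frac67a_k$. Hence the rule is well defined.

Put $\eta_k=\ln(a_k/a_{k+1})$, so that $\eta_{-1}=0$ and $|\eta_k|\le\ln\frac76<\frac16$. Then $\sigma_k=e^{2(\eta_k+\eta_{k-1})}$. Both $\sigma_k$ and $\sigma_k/\sigma_{k-1}$ are at most $e^{2/3}<2$. By (15) and the bound $|\sinh x|\le1.02|x|$ for $|x|\le\frac13$,
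$$\sigma_k\varepsilon_k^2=8\sinh^2(\eta_k+\eta_{k-1})\le17(\eta_k^2+\eta_{k-1}^2).$$
Lemma 2 now gives
$$\sum_{k<K}\sigma_kS_k(\xi_k)\le50+51\sum_{k<K}\eta_k^2. \tag{16}$$

Let $\Phi(a)=60(a^{-1}+a-2)\ge0$. We claim that
$$\sigma_kS_k(\xi_k)\ge R_k+\Phi(a_{k+1})-\Phi(a_k)+60\eta_k^2. \tag{17}$$
Write $a=a_k$ and $a'=a_{k+1}$.

Suppose first that $a'=\min\{1,a-\Delta_k/60\}$. Then either $a'=1$ or $\Delta_k=60(a-a')$, so
$$\Big(\frac1{a'^2}-1\Big)\Delta_k=60\Big(\frac1{a'^2}-1\Big)(a-a')=\Phi(a')-\Phi(a)+\frac{60(a-a')^2}{a\,a'^2}.$$
We have $a'\le1$ and $(a-a')^2/(aa')=4\sinh^2(\eta_k/2)\ge\eta_k^2$. So (17) follows from Lemma 1(a).

Otherwise $a'=\frac76a<a-\Delta_k/60$, which forces $a<\frac1{10}$. Then
$$\Phi(a')-\Phi(a)=10a-\frac{60}{7a}<-84,$$
and the right side of (17) is below $-80$. By Lemma 1(b) and (15), the left side is at least $-3\sigma_k-2|1-\sigma_k|\ge-8$. This proves (17).

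Summing (17) and using (16) yields
$$\sum_{k<K}R_k+\Phi(a_K)\le50. \tag{18}$$
The regret bound follows after adding the last partial round. By (14a), $\Delta_k\le60(a_k-a_{k+1})$, so every sum of consecutive $\Delta_k$ is at most $60$. Two partial rounds add at most $2$. ∎

**Remark 3.** By (18), $a_K^{-1}\le3+K/60$. The multiplier and the output speed are thus $\mathcal O(T^2)$, a weaker guarantee than in Theorem 1.

### D. A Lower Bound for Three Constraints

In this subsection we use the original units. A *deterministic controller* is any scheme obeying Assumption 1 that keeps $y(t)\in\mathcal Y$ and is causal in the following sense. An agent's outputs and messages up to time $t$ are determined by its own functions, and the messages it has received, up to time $t$. The controller may know $T$ and all parameters. Its inputs and message sizes are unrestricted.

Label the agents so that agents 1 and 2 are at distance $\rho$. Let $\mathcal Y_1=\mathcal Y_2$ be the ball of radius $r=D/\sqrt8$ about the origin of $\mathbb R^m$, and let $\mathcal Y_i=\{0\}$ for $i\ge3$. Then $\mathcal Y$ has diameter $D$. Fix initial states with $y(0)\in\mathcal Y$.

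**Theorem 3.** Let $q\ge3$, $\delta\in(0,1]$ and $\bar R\ge0$. Suppose $\mathbb R^m$ contains unit vectors $e_1,\dots,e_n$ with $e_j^\top e_k\le1-\delta$ for $j\ne k$. Let
$$T\ge(5/\delta)^nT_0,\qquad T_0:=h+\frac{6\bar R}{LD}.$$
If a deterministic controller guarantees $\mathcal R^T\le\bar R$ for all functions satisfying Assumptions 2 and 3, then for some such functions
$$\mathcal F^T\ge\frac{\delta\sqrt n}{144}\,GDh.$$

*Proof.* Constraints beyond the third are set to zero, so we take $q=3$. Let
$$Q(t)=\int_0^tg(s,y(s))\,ds,\qquad\nu_0=\tfrac1{\sqrt3}col(1,1,1).$$
We define the functions on consecutive, possibly empty, phases $(t_k,t_{k+1}]$ for $k=1,\dots,n$. Here $t_1=0$, and each $t_k$ is a multiple of $h/2=\rho\tau$. All functions not specified are zero. The controller is deterministic, so it can be simulated during the construction, and the outcome is one fixed instance.

*Step 1: the functions.* Given the earlier phases, choose a unit vector $\nu_k\in\mathbb R^3$ orthogonal to both $\nu_0$ and $Q(t_k)$. The *nominal* functions of phase $k$ are
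$$f_2=-Le_k^\top y_2,\qquad g_1=\frac G3(e_k^\top y_1)\,\nu_k,\qquad g_2=-\frac G3(e_k^\top y_2)\,\nu_k.$$
During an *alarm*, the term
$$\frac G3\big[e_k^\top y_1-(1-\delta)r\big]_+\nu_0$$
is added to $g_1$.

All components are convex. The two nonzero blocks of a subgradient matrix have norms at most $2G/3$ and $G/3$, and $\|g\|\le Gr$. So Assumption 2 holds. Assumption 3 holds because $y=0$ is always feasible. Only alarms contribute to $\nu_0^\top Q$, so $\nu_0^\top Q(t)\ge0$ at all times.

*Step 2: the regret bound draws agent 2 toward $re_k$.* Let $n_k$ be the least positive integer with
$$\frac{n_kh}2\ge\frac1\delta\Big(4t_k+\frac{2\bar R}{Lr}\Big).$$
Consider the test instance that continues the earlier phases with the nominal functions on $n_k$ consecutive windows of length $h/2$, and with zero functions afterwards. These windows end by time $(5t_k+T_0)/\delta$, and $t_{k+1}$ will be chosen no later than their end. Since
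$$\frac{5t_k+T_0}\delta+\frac{T_0}4\le\frac5\delta\Big(t_k+\frac{T_0}4\Big),$$
induction shows that they end by time $(5/\delta)^kT_0/4\le T$.

The point $y_1=y_2=re_k$ is feasible in the test instance. It satisfies every nominal constraint with equality, and all earlier alarm terms vanish there. The earlier phases contribute at least $-2Lrt_k$ to the regret against this point.

If the mean of $e_k^\top y_2(t)$ were below $(1-\delta/2)r$ on every window, we would have
$$\mathcal R^T>-2Lrt_k+\frac{Lr\delta}2\cdot\frac{n_kh}2\ge\bar R,$$
a contradiction. Hence some window $I=(t',t'+h/2]$ has mean $\beta\ge(1-\delta/2)r$.

*Step 3: two ways to end the phase.* Keep the nominal functions until $t'$. The first option is to end the phase at $t'$. Then, for some real $\lambda_1$,
$$Q(t')=Q(t_k)+\lambda_1\nu_k.$$

The second option is to raise an alarm on $I$ and end the phase at $t'+h/2$. The first message affected by the alarm is sent no earlier than $t'+\tau$. By Assumption 1, no affected message reaches agent 2 before $t'+\rho\tau$. Its output on $I$ is therefore the same as in the test instance.

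Let $\alpha$ be the mean of $e_k^\top y_1(t)$ on $I$ under the alarm, and put $\kappa=Gh/6$. Then
$$Q(t'+h/2)=Q(t_k)+\lambda_2\nu_k+\lambda_3\nu_0,$$
where
$$\lambda_2=\lambda_1+\kappa(\alpha-\beta),\qquad\lambda_3\ge\kappa[\alpha-(1-\delta)r]_+.$$
Consequently,
$$\lambda_1-\lambda_2+\lambda_3\ge\kappa\big(\beta-(1-\delta)r\big)\ge\frac{\kappa\delta r}2,$$
and so $\lambda_1^2+\lambda_2^2+\lambda_3^2\ge(\kappa\delta r)^2/12$.

By orthogonality, the first option increases $\|Q\|^2$ by $\lambda_1^2$ over the phase. The second increases it by at least $\lambda_2^2+\lambda_3^2$, because $\lambda_3\nu_0^\top Q(t_k)\ge0$. Choose an option that increases it by at least $(\kappa\delta r)^2/24$.

*Step 4: the fit.* After $n$ phases, $\|Q(T)\|^2\ge n(\kappa\delta r)^2/24$. The entries of $Q=Q(T)$ have a nonnegative sum. If one entry is negative, at most two are positive, and
$$\|[-Q]_+\|\le\|[-Q]_+\|_1\le\|[Q]_+\|_1\le\sqrt2\,\|[Q]_+\|.$$
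In all cases $\|Q\|^2\le3\|[Q]_+\|^2$. Therefore
$$(\mathcal F^T)^2\ge\frac{n(\kappa\delta r)^2}{72}=n\Big(\frac{\delta\,GDh}{144}\Big)^2.\qquad∎$$

**Corollary 1.** Let $q\ge3$, and let a deterministic controller guarantee $\mathcal R^T\le\bar R$ on the output sets above, as in Theorem 3.

(a) If $n=\lfloor\log_{10}(T/T_0)\rfloor\ge2$ and $m\ge8\ln n$, its worst-case fit is at least $GDh\sqrt n/288$.

(b) For fixed $m\ge6$ and fixed $\bar R$, its worst-case fit is
$$\Omega\Big(\big(\log T/\log\log T\big)^{\frac12-\frac2{m-1}}\Big),$$
and in particular it is unbounded in $T$.

*Proof.* (a) Choose a vector uniformly from $\{\pm m^{-1/2}\}^m$. By Hoeffding's inequality, its inner product with a given unit vector exceeds $\frac12$ with probability at most $e^{-m/8}\le1/n$. A union bound allows $n$ vectors with pairwise inner products at most $\frac12$ to be selected one at a time. Apply Theorem 3 with $\delta=\frac12$.

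(b) By the usual volume argument, the unit sphere of $\mathbb R^m$ contains $n$ points at mutual distance at least $c_mn^{-1/(m-1)}$, for some $c_m\in(0,1]$. We may thus take $\delta=\frac12c_m^2n^{-2/(m-1)}$. For large $T$, the condition of Theorem 3 holds with $n$ a small multiple of $\log T/\log\log T$. ∎

**Remark 4.** For $\bar R=101LDh$ we have $T_0=607h$. Theorem 1 and Corollary 1(a) then show that, for $q\ge3$ and large $T/h$, the best dimension-independent fit of a deterministic controller with this regret is
$$\Theta\Big(GD\rho\tau\sqrt{\log\big(T/(\rho\tau)\big)}\Big),$$
with absolute constants, on every connected graph. The order $\sqrt{\log T}$ persists even if regret $T^{1-\gamma}$ is allowed, for fixed $\gamma\in(0,1)$.

The lower bound uses only that information needs time $\tau$ to cross an edge. It therefore also covers continuous or event-triggered transmission over links with latency $\tau$. It does not cover instantaneous links that can be used at arbitrary times.

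## V. CONCLUSION

For linear agents with coupled constraints, under Assumptions 1–4, periodic communication suffices for constant regret and $\mathcal O(\sqrt{\log T})$ fit. With one constraint the fit can be made constant. With three or more, $\sqrt{\log T}$ is the optimal dimension-independent rate for deterministic controllers with constant regret. The exact rates for two constraints, and for a fixed output dimension, are not determined here.
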